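# On the convergence of a trust region algorithm with arbitrary secant updates

Claude

*Autonomous unpublished manuscript*

**Summary.** Yuan's theorem for his $L_\infty$ exact penalty trust region algorithm gives one Kuhn–Tucker accumulation point when the iterates and penalty parameters are bounded and the approximate Hessians grow at most linearly. We give a variant of the algorithm for which the growth condition can be replaced by one scalar inequality along the last step. This inequality holds for every symmetric secant update, definite or not, and for Powell's damped BFGS update. If the first derivatives are locally Lipschitz and the iterates and penalty parameters are bounded, then every accumulation point is a Kuhn–Tucker point. Under the same assumptions, undamped secant updates give an $\epsilon$-approximate Kuhn–Tucker point in $O(\epsilon^{-2})$ evaluations, with a constant that does not involve the norms of the matrices. Damping costs at most a factor logarithmic in these norms. The variant changes the subproblem as well as the radius, acceptance and penalty rules. A convex example shows that the theorem cannot hold with the original subproblem, however the radii are chosen and the steps are accepted.

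*Mathematics Subject Classification:* 65K05, 90C30, 90C53

## 1. Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^n} f(x)\tag{1.1}$$
$$\text{subject to}\quad c_i(x)=0,\quad i=1,\dots,m_e;\tag{1.2}$$
$$c_i(x)\ge 0,\quad i=m_e+1,\dots,m.\tag{1.3}$$

Neither convexity nor a constraint qualification is assumed.

Yuan [20] solves (1.1)–(1.3) by applying a trust region method to the $L_\infty$ exact penalty function. He assumes that the functions are continuously differentiable and that the iterates $x_k$ and the approximate Hessians $B_k$ are bounded. His main result, Theorem 4.5 of [20], is that some accumulation point is a Kuhn–Tucker (K-T) point if the penalty parameter is eventually constant. After a change in the penalty test, he also allows $\|B_k\|\le\alpha k$. His implementation uses the damped BFGS update of Powell [13], for which neither bound is established.

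Growth conditions of this kind are the usual basis of trust region theory. Linear growth was treated by Powell [14] and, for composite functions, by Yuan [19]. Toint [16] weakened it to $\sum_k(1+\max_{i\le k}\|B_i\|)^{-1}=\infty$; see also Grapiglia, Yuan and Yuan [8] and Rieussec and Bastin [15]. These conditions give stationarity along a subsequence. For bounded matrices, a sufficient decrease test makes all accumulation points stationary [1, 4], while accepting every decrease does not [21].

Complexity bounds also depend on the size of the matrices. Cartis, Gould and Toint [3] obtain $O(\epsilon^{-2})$ evaluations for an exact penalty method with linear models and bounded penalty parameters. If $\|B_k\|=O(k^p)$, the bound for standard trust region methods becomes $O(\epsilon^{-2/(1-p)})$ for $p<1$ and is exponential in $\epsilon^{-2}$ for $p=1$ [7, 9].

On nonconvex problems, convergence of BFGS methods is usually obtained by modifying or skipping updates [10, 12]. With line searches, the unmodified BFGS and DFP methods can fail [5, 11].

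We replace the growth condition by

$$s_k^TB_{k+1}s_k\le\tau\max\{0,s_k^TB_ks_k\}+K(1+\sigma_k)\|s_k\|^2.\tag{1.4}$$

Here $s_k$ is an accepted step, $\sigma_k$ is the penalty parameter, $K\ge0$ is a constant, and $\tau\in[0,\frac12]$ is a parameter of the algorithm. In all other directions $B_{k+1}$ may be arbitrarily large, of either sign. Secant updates satisfy (1.4) with $\tau=0$, and the update implemented in [20] satisfies it with $\tau=0.1$.

For a variant of Yuan's algorithm, with bounded iterates and bounded penalty parameters, we prove the following.

- If the first derivatives are locally Lipschitz and (1.4) holds, every accumulation point is a K-T point. The same conclusion holds under Yuan's hypotheses of continuous derivatives and $\|B_k\|\le\alpha k$ (Theorem 4.6).
- In the first case, $O(\epsilon^{-2})$ evaluations suffice when $\tau=0$, whatever the size of the matrices. When $\tau>0$ the bound is $O(\epsilon^{-2}\log(2+\max_k\|B_k\|))$ (Theorem 5.1).

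If the penalty parameter is unbounded, Yuan's alternative of an infeasible or singular stationary point remains valid, with no assumption on the matrices (Lemma 4.2). The algorithm never resets $B_k$ and never skips an update. We know of no earlier global convergence theorem for general nonconvex programs that covers Powell's update without an assumption on the matrices it generates.

The proof rests on one observation. A sufficiently short step is a good descent step whatever $B_k$ is, and (1.4) says that the next model has little curvature along this step. The same direction is therefore still good at a larger radius. With nonlinear constraints this reasoning can fail, because the step may end at a kink of the penalty function. We repair it by multiplying the constraint values in the subproblem by the radius.

Relaxing the linearized constraints by a scalar factor is an old device, due to Powell [13], Vardi [17], and Byrd, Schnabel and Shultz [2]. The penalty updating scheme is adapted from [20].

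Section 2 states the algorithm and Sect. 3 recalls the three kinds of stationary point. Global convergence is proved in Sect. 4 and the evaluation bounds in Sect. 5. Section 6 shows that the subproblem of [20] cannot be retained. Local rates and numerical performance are not studied here.

## 2. The algorithm

For vectors, $\|\cdot\|$ is the $\infty$-norm. For matrices we put $\|B\|=\max\{\|Bd\|_1:\|d\|\le1\}$. Let $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$. A subscript $k$ denotes evaluation at $x_k$. Define

$$\Lambda=\{\lambda\in\mathbb R^m:\ \|\lambda\|_1\le1,\ \lambda_i\ge0\text{ for }i>m_e\},\qquad h(\zeta)=\max_{\lambda\in\Lambda}(-\lambda^T\zeta).\tag{2.1}$$

The function $h$ is sublinear, and $v(x)=h(c(x))$ is the largest constraint violation at $x$. The $L_\infty$ penalty function is $P_\sigma=f+\sigma v$.

The subproblem of [20] is

$$\min_{\|d\|\le\Delta_k}\ g_k^Td+\tfrac12d^TB_kd+\sigma_kh(c_k+A_k^Td).\tag{2.2}$$

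We keep $0<\Delta_k\le1$ and solve instead

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d)=g_k^Td+q_k(d)+\sigma_kh(\Delta_kc_k+A_k^Td),\tag{2.3}$$

where $q_k(d)=\frac12\max\{d^TB_kd,-\beta\Delta_k^2\}$ and $\beta>0$ is fixed. The maximum limits the reduction that can be predicted from negative curvature. If $B_k$ is positive semidefinite it has no effect. In that case (2.3) is equivalent to a convex quadratic program, and it coincides with (2.2) when $\Delta_k=1$ or $m=0$.

Let $s_k$ solve (2.3). By the first order necessary conditions, there are $\lambda_k\in\sigma_k\Lambda$, $\xi_k\in[0,1]$ and $z_k\in\mathbb R^n$ such that

$$\begin{gathered}g_k-A_k\lambda_k+\xi_kB_ks_k+z_k=0,\qquad z_k^Ts_k=\Delta_k\|z_k\|_1,\\ -\lambda_k^T(\Delta_kc_k+A_k^Ts_k)=\sigma_kh(\Delta_kc_k+A_k^Ts_k).\end{gathered}\tag{2.4}$$

Here $\xi_k=1$ if $B_k$ is positive semidefinite. We write

$$e_k=\sigma_kv_k+\lambda_k^Tc_k\ge0,\qquad R_k=e_k+\|g_k-A_k\lambda_k\|_1,\tag{2.5}$$

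$$Pred_k=\phi_k(0)-\phi_k(s_k),\qquad Ared_k=P_{\sigma_k}(x_k)-P_{\sigma_k}(x_k+s_k).$$

A *phase* is a maximal set of iterations with the same penalty parameter. In the algorithm, $U_k$ is an upper bound on the radius, and $\hat\Delta_k$ is the radius of the latest successful iteration of the phase. Quantities that are not reassigned keep their values when $k$ increases.

**Algorithm 2.1.**

*Step 1.* Choose $x_1$, a symmetric $B_1$, positive numbers $\sigma_1,\delta_1,\beta,\gamma$, and $\tau\in[0,\frac12]$. Set $k:=1$.

*Step 2.* Begin a phase with $\Delta_k=U_k=\hat\Delta_k=1$.

*Step 3.* Solve (2.3) for $s_k$ and $\lambda_k$. Stop if $v_k=R_k=0$. If

$$e_k+v_k\|g_k-A_k\lambda_k\|_1<\delta_k\sigma_kv_k,\tag{2.6}$$

set $\sigma_{k+1}=2\sigma_k$, $\delta_{k+1}=\delta_k/4$, $k:=k+1$, and go to Step 2.

*Step 4.* Set $\omega_k=R_k$ if $k$ is the first iteration of the phase, and otherwise set

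$$\omega_k=\min\{R_k,\ \omega_{k-1}+\|x_k-x_{k-1}\|\}.\tag{2.7}$$

Let $t_k=\omega_k+\|s_k\|$. Let $\theta_k=\frac14$ if $\Delta_k>\hat\Delta_k$, and $\theta_k=\frac12$ otherwise. If the inequality

$$Pred_k\ge t_k\min\{\gamma t_k,\ \theta_k\Delta_k\}\tag{2.8}$$

fails, set $\Delta_{k+1}=\Delta_k/2$, $k:=k+1$, and go to Step 3.

*Step 5.* Evaluate $f$ and $c$ at $x_k+s_k$. If $Ared_k<0.1\,Pred_k$, set $\Delta_{k+1}=U_{k+1}=\Delta_k/2$, $k:=k+1$, and go to Step 3.

*Step 6.* Set $x_{k+1}=x_k+s_k$, $\hat\Delta_{k+1}=\Delta_k$ and

$$U_{k+1}=\min\{1,2U_k\},\qquad\Delta_{k+1}=\min\{U_{k+1},\Delta_k/\tau\},\tag{2.9}$$

where $\Delta_k/0=\infty$. Evaluate the first derivatives at $x_{k+1}$ and generate a symmetric $B_{k+1}$. Set $k:=k+1$ and go to Step 3.

An iteration is *ordinary* if it reaches Step 4, and *successful* if it reaches Step 6. The other ordinary iterations are *rejected*. Let $S$ be the set of successful iterations.

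If $R_k=0$, the algorithm either stops or increases $\sigma_k$. Hence $\omega_k>0$ on ordinary iterations, and $s_k\ne0$ for $k\in S$. Since $\Delta_k\le U_k$ for all $k$, a successful iteration does not reduce the radius. As in [20], no auxiliary subproblem is needed to update $\sigma_k$.

Relations (2.4) give

$$Pred_k=\Delta_k(e_k+\|z_k\|_1)+\xi_ks_k^TB_ks_k-q_k(s_k),\qquad R_k\le e_k+\|z_k\|_1+\|B_k\|\,\|s_k\|.\tag{2.10}$$

They show that (2.8) can only affect poorly conditioned models. Suppose that $\|B_k\|\le M$ and $d^TB_kd\ge\kappa\|d\|^2$ for all $d$, with $\kappa>0$. Then $t_k\le e_k+\|z_k\|_1+(M+1)\|s_k\|$. So either $Pred_k\ge\frac12\Delta_kt_k$, or $Pred_k\ge\kappa t_k^2/(8(M+1)^2)$. Thus (2.8) holds automatically if $\gamma\le\kappa/(8(M+1)^2)$.

## 3. Stationary points

We use the three notions of [20].

**Definition 3.1.** Let $x^*\in\mathbb R^n$.

1. $x^*$ is a *K-T point* if $v(x^*)=0$ and $g(x^*)=A(x^*)\lambda$ for some $\lambda$ with $\lambda_i\ge0$ and $\lambda_ic_i(x^*)=0$ for $i>m_e$.
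2. $x^*$ is an *infeasible stationary point* if $v(x^*)>0$ and $h(c(x^*)+A(x^*)^Td)\ge v(x^*)$ for all $d$.
3. $x^*$ is a *singular stationary point* if $v(x^*)=0$ and there are points $u_j\to x^*$ with $v(u_j)>0$ and
$$\lim_{j\to\infty}\ \min_{\|d\|\le v(u_j)}\frac{h(c(u_j)+A(u_j)^Td)}{v(u_j)}=1.$$

When the penalty parameter is not increased, $R_k$ controls all the K-T conditions.

**Lemma 3.2.** *If (2.6) fails at iteration $k$, then*

$$\|g_k-A_k\lambda_k\|_1\le R_k,\qquad v_k\le\frac{(1+v_k)R_k}{\delta_k\sigma_k},\qquad\sum_{i=1}^m|(\lambda_k)_ic_i(x_k)|\le R_k+\sigma_kv_k.\tag{3.1}$$

*Proof.* The first two inequalities follow from (2.5) and the failure of (2.6).

Let $I^+=\{i>m_e:c_i(x_k)>0\}$. For $i\notin I^+$ we have $|c_i(x_k)|\le v_k$, so these indices contribute at most $\sigma_kv_k$ to the sum. The terms $(\lambda_k)_ic_i(x_k)$ with $i\in I^+$ are nonnegative, and their sum is

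$$e_k-\sigma_kv_k-\sum_{i\notin I^+}(\lambda_k)_ic_i(x_k)\le e_k\le R_k.\qquad\square$$

In particular, the algorithm can stop only at a K-T point. In Sect. 4 we suppose that it does not stop.

## 4. Global convergence

**Assumption 4.1.**

1. The functions $f$ and $c_i$ are continuously differentiable, and $\{x_k\}$ is bounded.
2. One of the following holds:
   - (a) $\|B_k\|\le\alpha k$ for some constant $\alpha$ and all $k$;
   - (b) $g$ and $A$ are locally Lipschitz, and (1.4) holds for all $k\in S$.

Let $X$ be a compact convex set containing every $x_k+d$ with $\|d\|\le1$. We first deal with an unbounded penalty parameter. The following lemma corresponds to Lemmas 4.3 and 4.4 of [20].

**Lemma 4.2.** *Let part 1 of Assumption 4.1 hold, let the matrices $B_k$ be arbitrary, and suppose that $\sigma_k\to\infty$. Let $J$ be the set of iterations at which (2.6) holds. Then every accumulation point of $\{x_k\}_{k\in J}$ is an infeasible or a singular stationary point.*

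*Proof.* For $k\in J$ we have $v_k>0$, $e_k<\delta_k\sigma_kv_k$ and $\|A_k\lambda_k\|_1\le\|g_k\|_1+\delta_k\sigma_k$. By (2.1), for every $d$,

$$h(c_k+A_k^Td)\ge-\frac{\lambda_k^T(c_k+A_k^Td)}{\sigma_k}\ge(1-\delta_k)v_k-\Big(\delta_k+\frac{\|g_k\|_1}{\sigma_k}\Big)\|d\|.\tag{4.1}$$

Both $\delta_k$ and $\|g_k\|_1/\sigma_k$ tend to zero. Let $x_k\to x^*$ along a subsequence of $J$.

If $v(x^*)>0$, we pass to the limit in (4.1) with $d$ fixed and obtain part 2 of Definition 3.1. If $v(x^*)=0$, we take $\|d\|\le v_k$ and divide (4.1) by $v_k$. Since $d=0$ gives the ratio 1, part 3 follows. □

From now on we suppose that $\sigma_k\le\bar\sigma$ for all $k$. Define

$$p_k=Pred_k/\Delta_k,\qquad D_\sigma(x,d)=-g(x)^Td+\sigma\big[v(x)-h(c(x)+A(x)^Td)\big].$$

Replacing $d$ by $\Delta_kd$ in (2.3) and using the homogeneity of $h$, we find

$$p_k=\max_{\|d\|\le1}\Big[D_{\sigma_k}(x_k,d)-\frac{\Delta_k}2\max\{d^TB_kd,-\beta\}\Big],\tag{4.2}$$

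and the maximum is attained at $d=s_k/\Delta_k$. The first term in (4.2) does not depend on the radius. This is the purpose of the factor $\Delta_k$ in (2.3).

**Lemma 4.3.** *Let part 1 of Assumption 4.1 hold. There is a nondecreasing function $\mu$, with $\mu(\Delta)\to0$ as $\Delta\to0$, such that*

$$Ared_k\ge Pred_k-\mu(\Delta_k)\Delta_k.\tag{4.3}$$

*It depends only on $\beta$, $\bar\sigma$ and the functions on $X$, and it can be taken linear if $g$ and $A$ are locally Lipschitz. An ordinary iteration is successful whenever*

$$(4\|B_k\|+2)\Delta_k\le\omega_k\quad\text{and}\quad4\mu(\Delta_k)\le\omega_k.\tag{4.4}$$

*Proof.* Sublinearity gives

$$h(c_k+A_k^Ts_k)\le(1-\Delta_k)v_k+h(\Delta_kc_k+A_k^Ts_k).$$

Therefore

$$D_{\sigma_k}(x_k,s_k)\ge Pred_k+q_k(s_k)\ge Pred_k-\tfrac12\beta\Delta_k^2.$$

By the uniform continuity of $g$ and $A$ on $X$, the difference between $Ared_k$ and $D_{\sigma_k}(x_k,s_k)$ is $o(\Delta_k)$, uniformly in $k$. In the Lipschitz case it is $O(\Delta_k^2)$. This proves (4.3).

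Whatever the sign of $s_k^TB_ks_k$, we have

$$\xi_ks_k^TB_ks_k-q_k(s_k)\ge-|s_k^TB_ks_k|\ge-\|B_k\|\Delta_k^2.$$

So (2.10) gives $p_k\ge R_k-2\|B_k\|\Delta_k$. Under (4.4), since $R_k\ge\omega_k$, it follows that $p_k\ge\frac12\omega_k+\Delta_k\ge\frac12t_k$. Thus (2.8) holds. Also $\mu(\Delta_k)\le\frac12p_k$, so $Ared_k\ge\frac12Pred_k$. □

The next lemma is the only place where (1.4) is used.

**Lemma 4.4.** *Let Assumption 4.1 hold with (b). There is a constant $L\ge1$, depending only on $K$, $\beta$, $\bar\sigma$ and the functions on $X$, such that (4.3) holds with $\mu(\Delta)=L\Delta$ and the following is true. If $i\in S$, $k>i$ lies in the same phase, and no iteration strictly between them is successful, then*

$$p_k\ge p_i-L\max\{\Delta_i,\Delta_k\}.\tag{4.5}$$

*Proof.* We have $x_k=x_i+s_i$ and $B_k=B_{i+1}$. By (2.9), $\tau\Delta_k\le\Delta_i$. Put

$$\sigma=\sigma_i,\qquad d=s_i/\Delta_i,\qquad a=d^TB_id,\qquad K'=K(1+\bar\sigma).$$

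Dividing (1.4) by $\Delta_i^2$ gives

$$\max\{d^TB_kd,-\beta\}\le\tau\max\{a,0\}+K'.$$

On $X$ the function $D_\sigma(\cdot,d)$ is Lipschitz, with a constant $L_1$ that serves for all $\|d\|\le1$ and $\sigma\le\bar\sigma$. We insert $d$ in (4.2) and use $\max\{a,0\}\le\max\{a,-\beta\}+\beta$. This yields

$$\begin{aligned}p_k&\ge D_\sigma(x_i,d)-L_1\Delta_i-\tfrac12\Delta_i\max\{a,0\}-\tfrac12K'\Delta_k\\&\ge p_i-(L_1+\tfrac12\beta)\Delta_i-\tfrac12K'\Delta_k.\end{aligned}$$

It remains to take $L$ large enough. □

In case (b), for $\epsilon\in(0,1]$, we define

$$\Delta_\epsilon=\epsilon\min\{\gamma,1/(16L)\}.\tag{4.6}$$

A successful iteration is called *short* if $\Delta_k<\Delta_\epsilon/2$, and *long* otherwise.

**Lemma 4.5.** *Let Assumption 4.1 hold with (b). Let $I$ be a set of consecutive ordinary iterations on which $\omega_k>\epsilon$.*

1. *If $k\in I$ and $\Delta_k\le\Delta_\epsilon$, then (2.8) is equivalent to $p_k\ge\theta_kt_k$, and it implies that $k\in S$.*
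2. *Every long iteration in $I$ has $Ared_k\ge\epsilon\Delta_\epsilon/80$.*
3. *Suppose that $U_k\ge\Delta_\epsilon/2$ on $I$. Let $j_1<\dots<j_r$ be consecutive members of $S\cap I$, all short, with $\theta_{j_1}=\frac12$. Then $\Delta_{j_{l+1}}=\Delta_{j_l}/\tau$ for $1\le l<r$. In particular, $r=1$ if $\tau=0$.*

*Proof.* In part 1 we have $\theta_k\Delta_k\le\gamma\epsilon\le\gamma t_k$, which gives the equivalence. If (2.8) holds, then $p_k\ge\epsilon/4\ge4L\Delta_k$. Hence (4.3) gives $Ared_k\ge\frac34Pred_k$.

For part 2, (2.8) gives $Pred_k\ge\epsilon\min\{\gamma\epsilon,\Delta_\epsilon/8\}=\epsilon\Delta_\epsilon/8$, and $Ared_k\ge0.1\,Pred_k$.

We prove part 3 by induction on $r$, the case $r=1$ being empty. Suppose that it holds for $j_1,\dots,j_r$, and that the next successful iteration $j_{r+1}\in I$ is short too. Since $1/\tau\ge2$,

$$\sum_{l=1}^r\Delta_{j_l}\le2\Delta_{j_r}<\Delta_\epsilon.\tag{4.7}$$

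The radii of the iterations $j_r+1,\dots,j_{r+1}$ start from $\min\{U_{j_r+1},\Delta_{j_r}/\tau\}$, where $U_{j_r+1}\ge\Delta_\epsilon$. They are halved at each rejection. Let $k$ be the first of these iterations with $\Delta_k\le\Delta_\epsilon$. Then

$$\Delta_k\ge\min\{\Delta_{j_r}/\tau,\ \Delta_\epsilon/2\}>\Delta_{j_r},$$

so $\theta_k=\frac14$.

Write $\omega=\omega_{j_1}>\epsilon$. By part 1, $p_{j_1}\ge\omega/2$. Applying (4.5) along $j_1,\dots,j_r,k$ and using (4.7), we get

$$p_k\ge\tfrac12\omega-2L\Delta_\epsilon\ge\tfrac38\omega.$$

On the other hand, (2.7) and (4.7) give

$$t_k\le\omega+2\Delta_\epsilon\le\tfrac98\omega.$$

Hence $p_k\ge\frac14t_k$. By part 1, iteration $k$ is successful, so $k=j_{r+1}$. Since $\Delta_k<\Delta_\epsilon/2$, this radius was not obtained by halving a radius larger than $\Delta_\epsilon$. Therefore $k=j_r+1$ and $\Delta_k=\Delta_{j_r}/\tau$. □

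The gap between the two values of $\theta_k$ absorbs the losses in (4.5). We can now prove the main theorem.

**Theorem 4.6.** *Let Assumption 4.1 hold, and suppose that $\sigma_k=\sigma$ for all large $k$. Then $\omega_k\to0$, $\|x_{k+1}-x_k\|\to0$, and every accumulation point of $\{x_k\}$ is a K-T point. If one accumulation point is an isolated K-T point, the whole sequence converges to it.*

*Proof.* We consider only the last phase. All its iterations are ordinary, and $P_\sigma(x_k)$ is nonincreasing and bounded on it.

For $\epsilon\in(0,1]$ let $S_\epsilon=\{k\in S:t_k>\epsilon\}$. By (2.8) and $\Delta_k\le1$, every $k\in S_\epsilon$ satisfies $Ared_k\ge0.1\,\epsilon\min\{\gamma\epsilon,\frac14\}\Delta_k$. Hence

$$\sum_{k\in S_\epsilon}\Delta_k<\infty.\tag{4.8}$$

We first show that

$$\liminf_{k\to\infty}\omega_k=0.\tag{4.9}$$

Suppose instead that $\omega_k>\epsilon$ for all large $k$. Then $S$ is infinite, because otherwise $B_k$ would eventually be constant, $\Delta_k$ would tend to zero, and (4.4) would hold for large $k$. By (4.8),

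$$\sum_{k\in S}\Delta_k<\infty.\tag{4.10}$$

*Case (a).* Only rejections reduce the radius, so Lemma 4.3 gives a constant $\kappa>0$ with $\Delta_k\ge\kappa/k$ for all large $k$. A run of rejections ending just before a large index $k$ therefore has length at most $\log_2(k/\kappa)$. Thus, for some $\kappa'>0$ and all large $l$, the interval $[2^l,2^{l+1})$ contains at least $\kappa'2^l/l$ successful iterations. They contribute at least $\kappa\kappa'/(2l)$ to the sum in (4.10). Since $\sum1/l$ diverges, this is a contradiction.

*Case (b).* By part 1 of Lemma 4.5, for large $k$ a rejection in Step 5 leaves $U_{k+1}>\Delta_\epsilon/2$. Each successful iteration doubles $U_k$, up to the value 1. So $U_k\ge\Delta_\epsilon/2$ for all large $k$.

By (4.10), the radii of the successful iterations tend to zero. Hence all late successful iterations are short. Moreover, infinitely many of them have $\Delta_k\le\hat\Delta_k$, that is, $\theta_k=\frac12$. Apply part 3 of Lemma 4.5, starting from a late iteration of this kind. If $\tau=0$, we have a contradiction at once. If $\tau>0$, the radii of all subsequent successful iterations increase geometrically, which contradicts (4.10). This proves (4.9).

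Next, (2.7) shows that for every $\epsilon\in(0,1]$,

$$\max\{\omega_{k+1},\epsilon\}\le\max\{\omega_k,\epsilon\}+\begin{cases}\Delta_k,&k\in S_\epsilon,\\0,&\text{otherwise.}\end{cases}$$

Together with (4.8) and (4.9), this gives $\limsup\omega_k\le\epsilon$. Hence $\omega_k\to0$. A successful iteration outside $S_\epsilon$ has $\|s_k\|\le\epsilon$, so (4.8) also gives $\|x_{k+1}-x_k\|\to0$.

By induction on (2.7), for each $k$ there is an index $j=j(k)\le k$ in the last phase with

$$R_j+\|x_k-x_j\|\le\omega_k.$$

Let $x_k\to x^*$ along a subsequence. Along it, $x_{j(k)}\to x^*$ and $R_{j(k)}\to0$. The multipliers $\lambda_{j(k)}$ lie in the compact set $\sigma\Lambda$, and $\delta_j\sigma_j$ is a positive constant. Passing to the limit in (3.1) along a further subsequence shows that $x^*$ is a K-T point.

Finally, the accumulation points of a bounded sequence with $\|x_{k+1}-x_k\|\to0$ form a connected set. This gives the last assertion. □

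We now apply the theorem to quasi-Newton matrices. For $k\in S$ let

$$y_k=g_{k+1}-g_k-(A_{k+1}-A_k)\lambda_k.\tag{4.11}$$

By a *secant update* we mean any rule that produces a symmetric matrix with $s_k^TB_{k+1}s_k=s_k^Ty_k$. This is the weak secant equation of Dennis and Wolkowicz [6], and it follows from $B_{k+1}s_k=y_k$. Examples are the PSB and SR1 formulae, the whole Broyden family, and their self-scaling and limited memory versions, as long as they are defined.

A *damped update* with constant $\tau_0\in(0,\frac12]$ starts from a positive definite $B_k$. It replaces $y_k$ by the point $\eta_k$ nearest to $y_k$ on the segment from $y_k$ to $B_ks_k$ that satisfies $s_k^T\eta_k\ge\tau_0s_k^TB_ks_k$. It then produces any positive definite matrix with $B_{k+1}s_k=\eta_k$. Powell's update is the case

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\eta_k\eta_k^T}{s_k^T\eta_k},\tag{4.12}$$

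with $\tau_0=0.2$ in [13] and $\tau_0=0.1$ in [20].

**Corollary 4.7.** *Let $g$ and $A$ be locally Lipschitz and let $\{x_k\}$ be bounded. Suppose that Step 6 uses a secant update, or a damped update with $\tau_0\le\tau$. Then one of the following holds:*

1. *$\sigma_k$ is eventually constant, and every accumulation point is a K-T point;*
2. *$\sigma_k\to\infty$, and some accumulation point is an infeasible or a singular stationary point.*

*Proof.* Since $\|\lambda_k\|_1\le\sigma_k$, we have $|s_k^Ty_k|\le K(1+\sigma_k)\|s_k\|^2$, where $K$ depends only on the Lipschitz constants on $X$. So a secant update satisfies (1.4) for every $\tau\ge0$. A damped update has

$$s_k^TB_{k+1}s_k=\max\{s_k^Ty_k,\ \tau_0s_k^TB_ks_k\},$$

so it satisfies (1.4) for $\tau\ge\tau_0$. Now apply Theorem 4.6 or Lemma 4.2. □

The corollary is not obtained by bounding the growth of $B_k$. Indeed, the estimate $\|y_k\|=O(\|s_k\|)$ allows exponential growth in (4.12). Let $n=2$, and let $B_k$ have eigenvalues $T\ge1$ and $1/T$, with orthonormal eigenvectors $a$ and $b$ respectively. Take $s_k=\varepsilon b$ and $y_k=\varepsilon(a+b/T)$. No damping occurs, the determinant stays equal to 1, and the trace increases by $T\ge\frac12\operatorname{tr}B_k$. This can be repeated indefinitely.

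Global solution of (2.3) is not essential when $B_k$ is indefinite. The proofs use only (2.4) and the inequality $\phi_k(s_k)\le\phi_k(\Delta_ks_i/\Delta_i)$, where $i$ is the latest successful iteration of the phase. Any stationary point of (2.3) that is at least as good as the rescaled previous step can therefore be used.

## 5. Evaluation complexity

For $\epsilon\in(0,1]$, let $k_\epsilon$ be the first iteration at which $R_k\le\epsilon$ and (2.6) fails. If the iterates and penalty parameters are bounded, Lemma 3.2 shows that $(x_{k_\epsilon},\lambda_{k_\epsilon})$ satisfies the unscaled K-T conditions, including feasibility and complementarity, with errors $O(\epsilon)$. Put $M=\max_{k\le k_\epsilon}\|B_k\|$.

**Theorem 5.1.** *Let Assumption 4.1 hold with (b), and suppose that $\sigma_k\le\bar\sigma$ for all $k$. Then $k_\epsilon$ is finite. The number of points at which the functions or their derivatives are evaluated before iteration $k_\epsilon$ is at most*

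$$N_\epsilon=\begin{cases}C\epsilon^{-2},&\tau=0,\\C\epsilon^{-2}\log_2(2+M),&\tau>0.\end{cases}\tag{5.1}$$

*The number of subproblems solved is at most $CN_\epsilon\log_2((2+M)/\epsilon)$. The constant $C$ depends only on $K$, $\bar\sigma$, $\sigma_1$, $\beta$, $\gamma$ and the functions on $X$.*

*Proof.* If the algorithm stops, $k_\epsilon$ is finite. Otherwise its finiteness follows from $\omega_k\to0$ and (2.7).

There are at most $1+\log_2(\bar\sigma/\sigma_1)$ phases, so it is enough to consider one. Let $I$ consist of its ordinary iterations before $k_\epsilon$. On $I$ we have $R_k>\epsilon$, and hence $\omega_k>\epsilon$.

The phase begins with $\Delta_k=U_k=1$. By part 1 of Lemma 4.5, $U_k\ge\Delta_\epsilon/2$ on $I$ and at the iteration that follows it. By Lemma 4.3, a rejected iteration has $\Delta_k>\epsilon/(4(M+L))$. So on the same iterations,

$$\Delta_k\ge\frac{\epsilon}{8(M+L)}.\tag{5.2}$$

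By part 2 of Lemma 4.5, the number of long iterations in $I$ is at most

$$N=\frac{80\,(\max_XP_{\bar\sigma}-\min_Xf)}{\epsilon\Delta_\epsilon}=O(\epsilon^{-2}).$$

The long iterations divide the short ones into at most $N+1$ groups. The first member of each group has $\Delta_k<\Delta_\epsilon/2\le\hat\Delta_k$, so $\theta_k=\frac12$. Part 3 of Lemma 4.5 therefore applies to every group.

If $\tau=0$, a group has at most one member. If $\tau>0$, the radii within a group at least double from one member to the next. They lie between the bound (5.2) and $\epsilon/(32L)$, so a group has at most $\log_2(1+M/L)$ members. In both cases $|S\cap I|$ is bounded as in (5.1).

The only other evaluations occur at rejections in Step 5. Each of these at least halves $U_k$, and each successful iteration at most doubles it. Their number is therefore at most $|S\cap I|+\log_2(2/\Delta_\epsilon)$. This proves (5.1).

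Finally, (5.2) shows that $I$ contains at most $\log_2(8(M+L)/\epsilon)$ consecutive rejections. This gives the bound on the number of subproblems. □

For a secant update we may take $\tau=0$, and $K$ is then determined by the Lipschitz constants of the derivatives. Thus every secant update attains the order $\epsilon^{-2}$ that is proved in [3] for linear models, however large its matrices become. For damped updates the bound depends on $M$, and we have no useful a priori estimate of $M$ on nonconvex problems.

## 6. An example

It is natural to ask whether suitable radius and acceptance rules would give Corollary 4.7 with the original subproblem (2.2). The following example shows that they would not. It is a form of the jamming phenomenon known from Wolfe's work on gradient methods [18].

Write $x=(u,w)$ and consider

$$\min\ u-3w\quad\text{subject to}\quad -w-w^2\ge0,\qquad u+3\ge0.\tag{6.1}$$

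This is a convex problem with a Slater point. Its only K-T point is $(-3,0)$, where the multipliers are $(3,1)$. The constraint gradients are linearly independent whenever $w\ge0$.

Consider any method of the following form. Its trial steps solve (2.2), with arbitrary positive radii and nondecreasing penalty parameters $\sigma_k\ge5$. It accepts or rejects them by an arbitrary rule. It changes the matrix after each accepted step and at no other time. The vector $y_k$ is defined by (4.11), with the multipliers of (2.2).

**Theorem 6.1.** *Let $x_1=(0,1)$. There are a positive semidefinite $B_1$ and an update that produces positive semidefinite matrices with $B_{k+1}s_k=y_k$, for which every such method applied to (6.1) has all its iterates in $[-2,0]\times(0,1]$. In particular, the iterates are bounded away from the K-T point.*

*Proof.* Let $(u,w)$ be the current point after $j-1$ accepted steps, and put $N=(w+w^2)/(1+2w)$. We show by induction that

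$$0<w\le1,\qquad-2(1-w)\le u\le0,\tag{6.2}$$

and that the matrix can be chosen so that, for $d=(d_u,d_w)$,

$$d^TBd=T(d_u-\rho d_w)^2+b\,d_w^2,\qquad T=\frac{2^j}{N},\quad1\le\rho\le2-2^{1-j},\quad0\le b\le2\sigma.\tag{6.3}$$

Here $\sigma$ is the current penalty parameter. For $j=1$ we take $\rho=1$ and $b=0$. Note that $0<N<w$.

Ignore the second constraint for the moment. The objective function of (2.2) is then

$$\Phi(d)=d_u-3d_w+\tfrac12d^TBd+\sigma(1+2w)\max\{0,N+d_w\}.$$

Let $d$ minimize $\Phi$ over $\|d\|\le\Delta$. Then $d_u$ is the projection of $\rho d_w-1/T$ on $[-\Delta,\Delta]$. We claim that

$$\min\{N,\Delta/\rho\}\le-d_w\le N.\tag{6.4}$$

Suppose that $d_w<-N$. Then $d_u<0$, so the direction $(\rho,1)$ is feasible. The derivative of $\Phi$ along it is $\rho-3+bd_w<0$, which is impossible.

Suppose that $d_w>-\min\{N,\Delta/\rho\}$. Then $d_w>-\Delta$ and $d_u\le\rho d_w$. Therefore

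$$\frac{\partial\Phi}{\partial d_w}\ge-3+\sigma(1+2w)+bd_w\ge\sigma-3>0,$$

and reducing $d_w$ reduces $\Phi$. This is also impossible, so (6.4) holds.

It follows that $d_u=-\min\{\Delta,\ \rho|d_w|+1/T\}$. Put $\rho'=d_u/d_w$. Since $|d_w|\le\Delta$ and $\rho\ge1$, we have $\rho'\ge1$. If $|d_w|\ge\Delta/\rho$, then $\rho'\le\rho$. Otherwise (6.4) gives $|d_w|=N$, and then $\rho'\le\rho+1/(TN)$. In both cases

$$1\le\rho'\le2-2^{-j}.$$

Hence $(u+d_u,w+d_w)$ satisfies (6.2). In particular, every minimizer of $\Phi$ satisfies the second constraint strictly. That constraint is linear, so the minimizers of $\Phi$ are exactly the solutions of (2.2).

If the step $s_k=d$ is accepted, (4.11) gives $y_k=(0,b'd_w)$, where $b'=2(\lambda_k)_1\in[0,2\sigma]$. Define the next matrix by (6.3), using $j+1$, $\rho'$, $b'$ and the new value of $N$. Since $d_u-\rho'd_w=0$, it satisfies $B_{k+1}s_k=y_k$. This completes the induction. □

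With a constant penalty parameter, the example meets the smoothness, boundedness and matrix hypotheses of Theorem 4.6. The failure comes from the curvature of the first constraint. Each step leaves a small violation, and the next step can remove it while moving in almost the same direction. The update is thus never given a step along the constraint boundary. The factor $\Delta_k$ in (2.3) prevents this, because it keeps the constraint values on the scale of the trust region however small the radius becomes.
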